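# How Many Labels Does It Take to Remove a Bias Attractor?

Claude

*Autonomous unpublished manuscript*

## Abstract

A bias adaptive classifier writes a biased model as an unbiased linear classifier followed by a residual network on its logits, the bias attractor. A small class-balanced set is then used to separate the two. The attractor is meant to be a universal approximator, which suggests a label cost exponential in the number $K$ of classes. We prove that unlabeled data remove this cost. For well-conditioned sub-Gaussian features, two convex programs recover the classifier to risk $\varepsilon$ from $\tilde O(K^2/\varepsilon)$ labels, under any attractor with a Lipschitz inverse. The number of labels does not depend on the feature dimension, the size of the attractor, or the imbalance of the unlabeled data. Lower bounds show that this count is optimal up to logarithms and that a tail condition is necessary. They also show that the unlabeled cost $\varepsilon^{-(K-1)/4}$ has the exact exponent. For kernel attractors the unlabeled cost is polynomial. The same principle gives a generalization bound for bi-level training that holds for every upper-level optimizer and every attractor size.

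## 1 Introduction

In imbalanced semi-supervised learning (SSL), a model trained on skewed data produces biased pseudo-labels. Wang et al. (2023) address this with L2AC, which represents the biased model as

$$u(x)=(I+\Delta)(Wx).\tag{1}$$

Here $W$ is the linear classifier kept at test time and $\Delta$ is the bias attractor. The attractor is tuned on a small balanced set by bi-level optimization. The hope is that $\Delta$ absorbs the bias, however complicated, and leaves $W$ unbiased. Their analysis concerns the upper-level gradient and leaves open whether few labels can achieve this.

Standard bounds suggest that they cannot. Fitting $W$ directly to $d$-dimensional features takes about $Kd/\varepsilon$ labels. Fitting a general Lipschitz correction to $K-1$ logits takes about $\varepsilon^{-(K+1)/2}$. The flexibility that lets the attractor absorb the bias appears to make it too expensive to learn.

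We show that labels need not pay for this flexibility. There are very many functions of the logits, but together they correlate strongly with only $\tilde O(K)$ directions of a sub-Gaussian feature vector. Unlabeled data can find these directions, and labels then only have to choose among them.

We make three contributions.

1. We recover the unbiased classifier from $\tilde O(K^2/\varepsilon)$ labels, without estimating the attractor or the unlabeled class distribution (Theorems 3.3 and 3.5).
2. We prove lower bounds for the labeled cost, the unlabeled cost, and heavy-tailed features (Theorem 3.4).
3. We bound how much a module that reads only the logits can overfit the balanced set, even if it changes at every training step (Theorem 4.1).

## 2 Related Work

**Imbalanced SSL and bias correction.** DARP (Kim et al., 2020) and CReST (Wei et al., 2021) rebalance pseudo-labels using an estimated or assumed class distribution. L2AC instead learns a residual map on the logits, an architecture also used by Long et al. (2016). Reeve et al. (2021) study transfer through an unknown relation between binary posteriors. Bao et al. (2026) fit multivariate monotone links. Our goal is to discard the link without paying for it in labels.

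**Dimension reduction.** Our algorithm descends from sliced inverse regression (Li, 1991) and contour regression (Li et al., 2005). Their guarantees rely on a linearity or ellipticity condition on the features. We drop that condition and accept a slightly larger subspace. Kakade and Foster (2007) show that unlabeled data reduce the label cost to an effective dimension given by canonical correlations. We bound the analogous dimension for every attractor. Our Lemma 3.1 is a form of the classical level-one inequality (Talagrand, 1996; see also Russo and Zou, 2016). Huang et al. (2023) prove a related eigenvalue bound for Gaussian features and a scalar response.

**Generalization of bi-level learning.** Bao et al. (2021) give stability bounds that depend on the upper-level optimizer and grow with its number of steps. Goyal et al. (2026) bound the pseudo-dimension of a parametric family of tuned learners. Theorem 4.1 depends on neither the upper-level optimizer nor the number of hyperparameters. Its proof uses a noisy surrogate trajectory, an idea of Neu et al. (2021).

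## 3 Methodology

### 3.1 Problem setup

Let $m=K-1$. Logits lie in $\mathbb R^m$, and the last logit is fixed at zero. We observe a set $\mathcal B$ of $n\ge2$ i.i.d. labeled examples from a target distribution $P$, which in L2AC is class-balanced. We also observe $M$ independent unlabeled examples from a distribution $\mu$. The biased logits $u(x)$ are observed on every example. The letters $C,c$ denote positive absolute constants, and $B,\Lambda,\kappa\ge1$.

**Assumption A (features).** For every unit vector $v\in\mathbb R^d$,
$$\mathbb E_Pe^{(v\cdot x)^2}\le2,\qquad \mathbb E_\mu e^{(v\cdot x)^2}\le2,\qquad \mathbb E_\mu(v\cdot x)^2\ge1/\kappa .$$

These conditions are preserved by mixing. If each class satisfies them, they hold for all class proportions, even when some classes are absent from $\mu$. They imply $\mathbb E(v\cdot x)^2\le1$ and $\mathbb E(v\cdot x)^4\le2$. The norm $\|x\|$ is of order $\sqrt d$, and no density is assumed.

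**Assumption B (bias).** The target is $P(y\mid x)=\mathrm{softmax}(W^*x)_y$ with $\|W^*\|_F\le B$. The biased logits follow (1) with $W=W^*$, and $\mathbb E_\mu\|u\|^2\le B^2$. The attractor is unknown and satisfies
$$\|z-z'\|\le\Lambda\|(I+\Delta)(z)-(I+\Delta)(z')\|\quad\text{for all }z,z'.$$

For example, every $\tfrac12$-Lipschitz attractor, of any width and depth, satisfies this with $\Lambda=2$.

We measure a classifier by its squared Hellinger risk
$$\mathcal E(W)=\mathbb E_P\Big[1-\sum_k\sqrt{\mathrm{softmax}(W^*x)_k\,\mathrm{softmax}(Wx)_k}\Big].$$
Its excess classification error under $P$ is at most $2\sqrt{2\mathcal E(W)}$.

### 3.2 Learning the classifier without the attractor

If two examples have nearly equal biased logits, then $W^*$ nearly annihilates their difference, whatever the attractor is. Our algorithm uses this fact at a radius $\rho$.

**Lower level.** Consider the pairs $i\ne j$ of unlabeled examples with $\|u(x_i)-u(x_j)\|\le\rho$. For weights $w_{ij}\ge0$ on these pairs, with sum at most one, put
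$$D_w=\tfrac12\sum w_{ij}(x_i-x_j)(x_i-x_j)^\top,\qquad \varphi(w)=\operatorname{tr}(I-4\kappa D_w)_+ .\tag{2}$$
Here $(\cdot)_+$ keeps the positive eigenvalues. Minimize the convex function $\varphi$ to additive accuracy one. Let $V$ be spanned by the eigenvectors of the resulting $D_w$ with eigenvalue at most $1/(8\kappa)$.

**Upper level.** Let $\hat W$ minimize the average cross-entropy $\hat L$ on $\mathcal B$, among matrices with rows in $V$ and $\|W\|_F\le B$.

Both levels are convex programs of size polynomial in $M,n,d,K$.

### 3.3 Theoretical analysis

Write $H_k(t)=k\log(36+24t)$.

**Lemma 3.1.** *Let $J$ be a random matrix with $\mathbb Ee^{\|Jv\|^2}\le2$ for all unit $v$. Let $f\in\mathbb R^k$ satisfy $\mathbb E\|f\|^2\le B^2$, and let $\tilde y$ take at most $2^k$ values. For $\delta>0$, define the slice $S=(\lfloor f/\delta\rfloor,\tilde y)$. Then*
$$\mathbb E\big\|\mathbb E[J\mid S]\big\|_{\rm op}^2\le H_k(B/\delta).$$

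*Proof.* Consider a slice $s$ of probability $p_s$. For every unit $v$, Jensen's inequality gives $\exp\|\mathbb E[Jv\mid S=s]\|^2\le2/p_s$. Hence the left side is at most $\log2$ plus the Shannon entropy of $S$.

An integer variable with mean absolute value at most $a$ has entropy at most $1+\log(1+2a)$, by comparison with the law proportional to $e^{-|j|/a}$. Apply this to each coordinate of $\lfloor f/\delta\rfloor$ with $a=1+B/\delta$, and add $k\log2$ for $\tilde y$. ∎

**Corollary 3.2.** *Under Assumption A, let $\mathbb E_\mu\|u\|^2\le B^2$ and $S=\lfloor u/\delta\rfloor$. There is a subspace $U$ of codimension at most $4\kappa H_m(B/\delta)$ such that*
$$\mathbb E_\mu\operatorname{Var}(v\cdot x\mid S)\ge\frac{3}{4\kappa}\qquad\text{for all unit }v\in U.$$

*Proof.* By Lemma 3.1 with $J=x^\top$, the second-moment matrix of $\mathbb E[x\mid S]$ has trace at most $H_m(B/\delta)$. Let $U$ be spanned by its eigenvectors with eigenvalue at most $1/(4\kappa)$. The claim follows from $\mathbb E_\mu(v\cdot x)^2\ge1/\kappa$. ∎

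There are exponentially many slices, but only their entropy enters the bound. This leads to our main result.

**Theorem 3.3 (removing an arbitrary attractor).** *Let Assumptions A and B hold. Let $\varepsilon\in(0,1]$, $A=1200\kappa^3B^2\Lambda^2K$ and $\rho^2=\varepsilon/(\kappa\Lambda^2)$. If*
$$M\ge C\kappa^2d\Big(d+(A/\varepsilon)^{(K-1)/4}\Big)\log n,$$
*then*
$$\mathbb E\,\mathcal E(\hat W)\le C\Big(\varepsilon+\frac{\kappa K^2\log(A/\varepsilon)\log(Bn)}{n}\Big).$$

The next theorem shows that both costs and the tail condition are needed.

**Theorem 3.4 (lower bounds).** *Let $d\ge2K$. Consider instances with $\kappa\le C$, $B\le C\sqrt K$, a $\frac12$-Lipschitz attractor, and all class probabilities within a constant factor of $1/K$. Every estimator $\hat W$ has worst-case expected risk at least the following.*

*(a) Under Assumptions A and B, even if $\mu$ is known:*
$$c\min\{K^2/n,\ 1/K\}.$$

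*(b) Under Assumptions A and B, with $M$ unlabeled examples:*
$$c\min\Big\{\frac dn,\ \frac{(M+n)^{-4/(K-1)}}{K(K+\log(M+n))}\Big\}.$$

*(c) If the exponential moments in Assumption A are weakened to $\mathbb E(v\cdot x)^2\le1$, even if $\mu$ is known:*
$$c\min\Big\{\frac{\min(d,2^K)}n,\ \frac1K\Big\}.$$

By (a), the label cost in Theorem 3.3 is optimal up to logarithms for $\varepsilon\le c/K$. By (b), for fixed $K$, any method with fewer than $cd/\varepsilon$ labels needs $\tilde\Omega(\varepsilon^{-(K-1)/4})$ examples in total. Theorem 3.3 attains this exponent.

The exponential unlabeled cost disappears when the bias can be undone by a kernel machine.

**Theorem 3.5 (polynomial unlabeled cost).** *Keep Assumption A, the softmax target, and the bounds $\|W^*\|_F\le B$ and $\mathbb E_\mu\|u\|^2\le B^2$. Let $u$ be otherwise arbitrary. Let $\phi$ be a $1$-Lipschitz map into the unit ball of a Hilbert space, with an efficiently computable kernel. Let $R\ge1$ and $\varepsilon\in(0,1]$, and suppose some operator $G$ satisfies*
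$$\|G\|_{\rm HS}\le R,\qquad \mathbb E_\mu\|W^*x-G\phi(u(x))\|^2\le\varepsilon/\kappa.$$
*Then an algorithm with time and unlabeled sample size $\mathrm{poly}(d,K,\kappa,B,R,1/\varepsilon,n)$ achieves*
$$\mathbb E\,\mathcal E(\hat W)\le C\Big(\varepsilon+\frac{\kappa K^2\log(\kappa BRK/\varepsilon)\log(Bn)}n\Big).$$

The norm $R$ enters the label cost only through its logarithm.

## 4 Generalization of Bi-level Training

L2AC updates its attractor after every step and consults the same labels each time. We now bound the resulting overfitting. No model of the bias is assumed.

### 4.1 Main result

Let $\Theta\subset\mathbb R^p$ be closed and convex. A network maps a training example $\xi\sim\mu$ to $f_\theta(\xi)\in\mathbb R^k$. It is continuously differentiable in $\theta$, with Jacobian $J_\theta(\xi)$. Each example also carries a pseudo-label $\tilde y$ with at most $2^k$ possible values.

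A *module* is a map $r(z,\tilde y)\in\mathbb R^k$ that has norm at most $2$ and is $\beta$-Lipschitz in $z$, where $\beta\ge1$. Starting from a fixed $\theta_1$, lower-level training runs for $t=1,\dots,T$ as
$$\theta_{t+1}=\mathrm{Proj}_\Theta\Phi_{t,r_t}(\theta_t),\qquad \Phi_{t,r}(\theta)=(1-\alpha_t\lambda)\theta-\alpha_t\,\mathbb E\big[J_\theta^\top r(f_\theta,\tilde y)\big].\tag{3}$$
L2AC stops the gradient at the attractor's input, so it uses $r(z,\tilde y)=\mathrm{softmax}(z+\Delta(z))-e_{\tilde y}$. Meta-Weight-Net (Shu et al., 2019) is the case $k=1$, with $f_\theta$ the training loss and $r$ the sample weight.

Let $\ell_\theta$ be the upper-level loss. Let $L$ be its mean under $P$ and $\hat L$ its average on $\mathcal B$.

**Assumption C.** For all distinct $\theta,\theta'\in\Theta$ and unit $v$,
$$\mathbb E_\mu e^{\|J_\theta v\|^2}\le2,\qquad\mathbb E_\mu\|f_\theta\|^2\le B^2,\qquad \mathbb E_P\exp\frac{(\ell_\theta-\ell_{\theta'})^2}{2\|\theta-\theta'\|^2}\le2 .$$

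For a linear classifier with cross-entropy and $\|W\|_F\le B$, this follows from Assumption A by convexity.

Fix numbers $a_t>0$. Call $r$ *admissible at time $t$* if $\Phi_{t,r}$ is $a_t$-Lipschitz on $\Theta$. Define
$$\Gamma_t=\prod_{t<j\le T}a_j,\qquad \tau=\sum_t\alpha_t\Gamma_t .$$
Thus $\tau$ is the effective training time. Let $\mathcal R$ be the set of endpoints of (3) over all admissible module sequences. Write $N(\cdot,\epsilon)$ for Euclidean covering numbers.

**Theorem 4.1.** *Under Assumption C, the following hold.*

*(i) For every $\epsilon>0$,*
$$\log N(\mathcal R,4\epsilon)\le1+\frac{11\tau^2k^2}{\epsilon^2}\log\Big(36+\frac{48B\beta\tau\sqrt k}{\epsilon}\Big).$$

*(ii) Run (3) with fresh minibatches of sizes $b_t$, independent of $\mathcal B$. Let each admissible $r_t$ be chosen arbitrarily using $\mathcal B$ and the earlier batches, and call the output $\hat\theta$. Let $\eta\in(0,\frac12)$ and suppose $\sum_t(\alpha_t\Gamma_t)^2/b_t\le\eta\tau^2/(4p^2)$. Then with probability at least $1-2\eta$, for all $\theta\in\mathcal R$,*
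$$L(\hat\theta)-L(\theta)\le\hat L(\hat\theta)-\hat L(\theta)+\frac{C\tau}{\sqrt n}\Big(k\log^{3/2}(2B\beta kp)+\sqrt{\log(1/\eta)}\Big).$$

The usual bound over a ball of radius $\tau$ is $\tau\sqrt{p/n}$. Theorem 4.1 replaces $\sqrt p$ by $k$, up to logarithms. The batch condition can be met with $T+4p^2/\eta$ training examples.

### 4.2 Discussion

**How large is $\tau$?** For a linear classifier, the map $W\mapsto\mathbb E[r(Wx,\tilde y)x^\top]$ is $\beta$-Lipschitz. If $\lambda>\beta$ and $\alpha_t\lambda\le1$, then $\tau\le1/(\lambda-\beta)$ for every $T$. If $\lambda=0$ and the modules are monotone in $z$, we may take $a_t^2=1+\alpha_t^2\beta^2$. This gives $\tau\le e^{\beta^2\sum\alpha_t^2/2}\sum\alpha_t$. Without such conditions, $\tau$ can grow exponentially with the training time.

**What is not proved?** Theorem 4.1 does not say that hypergradient descent finds a good attractor. It also requires $\mathcal B$ to be kept out of the lower-level loss, and it excludes hard thresholds on the network's own logits. The original L2AC implementation meets neither restriction. The recovery guarantees of Section 3 concern the algorithms given there. Their unlabeled cost is sharp in the exponent of $\varepsilon$, but we do not determine its exact dependence on $d$ and $K$.

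## 5 Conclusion

An arbitrary stably invertible bias on the logits can be removed with about $K^2/\varepsilon$ labels. Up to logarithms, this is the cost of removing a linear bias. The complexity of the attractor is paid for by unlabeled data, and for universal attractors that payment is unavoidable. The same entropy bound limits how much a large attractor can overfit a small balanced set.

## A Proof of Theorem 3.3

Let $\Pi$ be the orthogonal projection onto $V$. We first analyze the upper level by a standard likelihood argument (Zhang, 2006).

**Lemma A.1.** *If $V$ is independent of $\mathcal B$ and has dimension $r$, then*
$$\mathbb E\,\mathcal E(\hat W)\le C\Big(\frac{K(r+1)\log(Bn)}n+\|W^*(I-\Pi)\|_F^2\Big).$$

*Proof.* Take a $1/n$-net $\mathcal N$ of the feasible set with $|\mathcal N|\le(3Bn)^{mr}$. For fixed $W$,
$$\mathbb E\exp\big(-\tfrac n2(\hat L(W)-\hat L(W^*))\big)=(1-\mathcal E(W))^n\le e^{-n\mathcal E(W)}.$$
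Sum over $\mathcal N$ and apply Jensen's inequality. The net point $W'$ nearest to $\hat W$ then satisfies
$$\mathbb E\,\mathcal E(W')\le\tfrac12\mathbb E[\hat L(W')-\hat L(W^*)]+\tfrac1n\log|\mathcal N|.$$
Cross-entropy is $\sqrt2$-Lipschitz in the logits, so $\mathbb E[\hat L(W')-\hat L(\hat W)]\le\sqrt{2r}/n$. Since $W^*\Pi$ is feasible, $\hat L(\hat W)\le\hat L(W^*\Pi)$.

The Kullback–Leibler (KL) divergence between softmax distributions with logits $z,z'$ is at most $\|z-z'\|^2/4$. Hence
$$\mathbb E[\hat L(W^*\Pi)-\hat L(W^*)]\le\tfrac14\|W^*(I-\Pi)\|_F^2.$$
The same bound and the triangle inequality for Hellinger distance give $\mathcal E(\hat W)\le2\mathcal E(W')+n^{-2}$. Combining these estimates proves the lemma. ∎

**Step 1: $V$ nearly contains the rows of $W^*$.** Every pair in (2) satisfies $\|W^*(x_i-x_j)\|\le\Lambda\rho$. Therefore, for every sample,
$$\|W^*(I-\Pi)\|_F^2\le8\kappa\operatorname{tr}(W^*D_wW^{*\top})\le4\kappa\Lambda^2\rho^2=4\varepsilon.\tag{4}$$
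Each eigenvalue defining $V$ contributes at least $1/2$ to $\varphi$, so $\dim V\le2\varphi(w)$. It remains to exhibit weights with small $\varphi$.

**Step 2: a population matrix.** Let $\delta=\rho/\sqrt m$ and $S=\lfloor u/\delta\rfloor$. Two examples in the same slice form an allowed pair. Take $U$ from Corollary 3.2, and write $H=H_m(B/\delta)$.

The cube $[-16\kappa B,16\kappa B]^m$ contains $u$ except with probability $1/(256\kappa^2)$. It meets at most $N_0=(A/\varepsilon)^{m/2}$ slices. Call a slice *heavy* if $p_s\ge p_0:=1/(256\kappa^2N_0)$. The remaining slices have total mass at most $1/(128\kappa^2)$. By Cauchy–Schwarz, they contribute at most $1/(8\kappa)$ to $\mathbb E(v\cdot x)^2$ for unit $v$. Hence
$$D=\sum_{s\text{ heavy}}p_s\operatorname{Cov}(x\mid S=s)\quad\text{satisfies}\quad v^\top Dv\ge\frac5{8\kappa}\quad\text{for unit }v\in U.$$

**Step 3: estimating $D$ from collisions.** On a block of $M_0$ examples, set
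$$\omega_{ij}=\frac{\mathbf 1\{S_i=S_j\text{ and this slice is heavy}\}}{M_0(M_0-1)\,p_{S_i}}\qquad(i\ne j).$$
These weights are used only in the analysis. The matrix $D_\omega$ is a U-statistic with mean $D$. Let $g(x,x')$ be its kernel. Since $\mathbb E\|x\|^4\le2d^2$,
$$\mathbb E\big\|\mathbb E[g\mid x]\big\|_F^2\le8d^2,\qquad\mathbb E\|g\|_F^2\le8d^2/p_0.$$
The variance formula for U-statistics gives
$$\mathbb E\|D_\omega-D\|_F^2\le Cd^2\Big(\frac1{M_0}+\frac1{M_0^2p_0}\Big).$$
The total weight $\sum\omega_{ij}$ has mean at most one, and its variance obeys the same bound without the factor $d^2$.

Take $M_0\ge C\kappa^2d(d+\sqrt{N_0})$. By Chebyshev's inequality, with probability at least $1/2$ we have both $\|D_\omega-D\|_{\rm op}\le1/(8\kappa)$ and $\sum\omega_{ij}\le2$. Then $\omega/2$ is feasible, and $v^\top D_{\omega/2}v\ge1/(4\kappa)$ for unit $v\in U$. By the min-max principle, $\varphi(\omega/2)\le\operatorname{codim}U\le4\kappa H$.

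The sample contains $\lceil\log_2n\rceil$ disjoint blocks, and one successful block suffices. So with probability at least $1-1/n$,
$$\dim V\le8\kappa H+2\le C\kappa K\log(A/\varepsilon).$$
Apply Lemma A.1 and (4) on this event, and use $\mathcal E\le1$ on its complement. ∎

## B Proof of Theorem 3.4

In each construction, $\mu$ is the feature marginal of $P$, and the true logits lie in $[-1,1]$. Thus every class has conditional probability between $c/K$ and $C/K$. We rescale the features by an absolute constant when needed, and pad them to dimension $d$ with independent random signs. An attractor defined on the support of the logits extends to $\mathbb R^m$ by Kirszbraun's theorem.

We use three facts.

*Divergence.* Changing one logit by $t$ within $[-1,1]$ costs KL divergence at most $Ct^2/K$.

*Risk.* Let $w_j$ be row $2j-1$ minus row $2j$ of $\hat W-W^*$, with row $K$ equal to zero. Then
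$$\mathcal E(\hat W)\ge\frac cK\sum_{j\le K/2}\mathbb E\min\{1,(w_j\cdot x)^2\}.\tag{5}$$
Indeed, if two square-root probabilities both have relative error at most $t\le1/2$, their log-odds has error at most $8t$. Under Assumption A with $\kappa\le C$, the Paley–Zygmund inequality further gives
$$\mathbb E\min\{1,(w\cdot x)^2\}\ge c\min\{1,\|w\|^2\}.\tag{6}$$

*Assouad's lemma* (Tsybakov, 2009, Theorem 2.12). Suppose data laws are indexed by a uniformly random sign vector $\sigma$, and neighboring laws have total variation distance at most $1/2$. Then every estimator gets at least a quarter of the signs wrong in expectation.

**(a)** Let $x=a$ be uniform on $\{\pm1\}^m$. For $\sigma_j\in\{\pm1\}^m$, set
$$u=a/2,\qquad W^*x=a/2+\eta\sum_{j\le K/2}(\sigma_j\cdot a)e_{2j-1},\qquad\eta=c\min\{1/K,\sqrt{K/n}\}.$$
The perturbation has operator norm at most $1/6$, so $\Delta=u-W^*x$ is a $\frac12$-Lipschitz function of $W^*x$. The law of $(x,u)$ does not depend on $\sigma$.

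Neighboring data laws have KL divergence at most $Cn\eta^2/K\le1/2$, so Assouad's lemma applies by Pinsker's inequality. Each wrong sign contributes at least $\eta^2$ to some $\|w_j\|^2$. Since $m\eta^2\le1$, (5) and (6) give expected risk at least $cK\eta^2$.

**(b)** We hide a function of the biased logits along an unknown feature direction, using a collision argument in the style of Robins et al. (2009). Put
$$q=\lceil(10^3(M+n))^{2/m}\rceil,\qquad t=\sqrt{2\log(200q^m)},\qquad d'=d-m.$$
Let $a$ be uniform on the equally spaced grid in $[-1,1]^m$ with $q$ points per axis, including the endpoints.

Draw an independent standard normal value $v(a)$ for each grid point. Call the table $v$ *good* if
$$\max_a|v(a)|\le t,\qquad \mathbb E_ae^{v(a)^2/4}\le200,\qquad\mathbb E_av(a)^2\ge\tfrac12,\qquad\|\mathbb E_a[v(a)a]\|\le\tfrac1{12}.$$
Since $q^m\ge10^6$, the union bound and the inequalities of Markov and Chebyshev show that $v$ is good with probability at least $0.97$.

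For $\sigma\in\{\pm1/\sqrt{d'}\}^{d'}$ and an independent $g\sim N(0,I_{d'})$, define
$$b=g+(v(a)-\sigma\cdot g)\sigma,\qquad x=(a,b),\qquad u=a/2,\qquad W^*x=a/2+\eta(\sigma\cdot b)e_1,$$
where $\eta^2=c\min\{1/(qt)^2,\ Kd/n\}$.

Suppose $v$ is good. Then $x$ is sub-Gaussian with an absolute constant, and $\mathbb Exx^\top\succeq I/4$. Also $\sigma\cdot b=v(a)$. Distinct values of $u$ are at distance at least $1/q$, while the corresponding values of $\Delta=-\eta v(a)e_1$ differ by at most $1/(3q)$. Hence the attractor is $\frac12$-Lipschitz.

Draw $v$ conditionally on being good. Compare the data with an ideal experiment in which every $b$ is standard normal and independent of $a$, and labels follow the same $W^*$. Without the conditioning, the two experiments can be coupled unless two examples share a grid point. That event has probability at most $10^{-6}$. So their total variation distance is at most $0.04$.

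In the ideal experiment, only the labels depend on $\sigma$. Flipping one sign changes the first logit by $2\eta b_i/\sqrt{d'}$ in absolute value. Along this change, the curvature of the log-partition function is at most $(C/K)e^{|\sigma\cdot b|+|\sigma'\cdot b|}$, where $\sigma'$ is the flipped vector. By Cauchy–Schwarz, neighboring ideal laws therefore have KL divergence at most $Cn\eta^2/(Kd')\le1/8$.

Thus neighboring actual laws have total variation distance below $1/2$. Each wrong sign contributes at least $\eta^2/d'$ to $\|w_1\|^2$. By (5) and (6), the expected risk is at least $c\eta^2/K$. Finally, $q^2\le C(M+n)^{4/m}$ and $t^2\le C(K+\log(M+n))$, which proves the claim.

**(c)** Let $d'$ be the largest power of two not exceeding $\min\{d-m,2^{m-1}\}$. Let $a$ be uniform on $\{\pm1\}^m$. Encode the first $\log_2d'$ of the products $a_1a_2,a_1a_3,\dots$ as an index $i(a)\in[d']$. This index is uniform and satisfies $i(-a)=i(a)$. For $\sigma\in\{\pm1\}^{d'}$, set
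$$x=(a,\sqrt{d'}e_{i(a)}),\qquad u=a/2,\qquad W^*x=a/2+\eta\sigma_{i(a)}e_1,\qquad\eta=c\min\{1,\sqrt{Kd'/n}\}.$$
Then $\mathbb Exx^\top=I$, the attractor is $\frac12$-Lipschitz, and the law of $(x,u)$ does not depend on $\sigma$. Neighboring data laws have KL divergence at most $Cn\eta^2/(Kd')\le1/2$.

Given $i(a)=i$, the error $w_1\cdot x$ is a constant plus a symmetric random variable. If the sign $\sigma_i$ is estimated wrongly, that constant has magnitude at least $\eta$. Then $|w_1\cdot x|\ge\eta$ with conditional probability at least $1/2$. By (5), the expected risk is at least $c\eta^2/K$. ∎

## C Proof of Theorem 3.5

Put $\lambda_0=\varepsilon/(\kappa R^2)$. Kernel ridge regression on the unlabeled sample computes the quadratic form
$$Q(v)=\min_h\Big\{\frac1M\sum_i\big(v\cdot x_i-\langle h,\phi(u(x_i))\rangle\big)^2+\lambda_0\|h\|^2\Big\}.$$
Let $V$ be spanned by its eigenvectors with eigenvalue at most $1/(8\kappa)$. Run the upper level of Section 3.2 on $V$.

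Set $\gamma=\varepsilon/(16\kappa(B^2+R^2))$ and take $M\ge Cnd^2/\gamma^2$. By Chebyshev's inequality in Hilbert–Schmidt norm, with probability at least $1-1/n$ the empirical second-moment operator of $(x,\phi(u))$ is within $\gamma$ of its mean. Work on this event.

Use the rows of $G$ as candidates for $h$. The sum of $Q$ over the rows of $W^*$ is then at most
$$\varepsilon/\kappa+\lambda_0R^2+\gamma(B^2+R^2)\le3\varepsilon/\kappa.$$
Hence $\|W^*(I-\Pi)\|_F^2\le24\varepsilon$.

Now take a unit vector $v\in V$ and its minimizer $h$. Since $\gamma\le\min\{\lambda_0/2,1/(16\kappa)\}$,
$$\mathbb E\big(v\cdot x-\langle h,\phi(u)\rangle\big)^2+\tfrac{\lambda_0}2\|h\|^2\le\frac3{16\kappa}.$$
On a slice of side $\delta=\sqrt{\lambda_0/(2m)}$, the function $\langle h,\phi(u)\rangle$ varies by at most $\|h\|\sqrt{\lambda_0/2}$. Therefore $\mathbb E\operatorname{Var}(v\cdot x\mid S)\le3/(8\kappa)$.

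It follows that $V$ meets the subspace $U$ of Corollary 3.2 only at zero, so $\dim V\le4\kappa H_m(B/\delta)$. Lemma A.1 completes the proof. ∎

## D Proof of Theorem 4.1

**(i)** We construct one probability measure that gives substantial mass to a neighborhood of every point of $\mathcal R$. Set
$$\delta=\frac\epsilon{2\tau\beta\sqrt k},\qquad H=H_k(B/\delta),\qquad\nu_t^2=\frac{\epsilon^2}{4\tau kH\alpha_t\Gamma_t}.$$

For each $\theta$, form the slice $S=(\lfloor f_\theta/\delta\rfloor,\tilde y)$. Write $p_s$ for its probabilities and $\bar J_s=\mathbb E[J_\theta\mid S=s]$. With independent $g_s\sim N(0,I_k)$, define
$$Z_\theta=\sum_s\sqrt{p_s}\,\bar J_s^\top g_s .$$
Each $\bar J_s$ has $k$ rows, so Lemma 3.1 gives $\mathbb E\|Z_\theta\|^2\le kH$.

Let $\mathbb Q$ be the law of the endpoint of
$$\theta_{t+1}=\mathrm{Proj}_\Theta\big[(1-\alpha_t\lambda)\theta_t-\alpha_t\nu_tZ_{\theta_t}\big],$$
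with fresh noise at each step. This law does not depend on any module.

Fix an admissible module sequence, with trajectory $\theta_t$ under (3). Let $r_{t,s}$ be the value of $r_t$ at the lower corner of slice $s$. Define a surrogate trajectory $\theta_t'$ by the noisy recursion above, with each $g_s$ shifted by $\sqrt{p_s}\,r_{t,s}/\nu_t$. The shift adds the drift $\sum_sp_s\bar J_s^\top r_{t,s}$. This differs from $\mathbb E[J_{\theta'_t}^\top r_t(f_{\theta'_t},\tilde y)]$ by at most $\beta\delta\sqrt k$, because $\mathbb E\|J_\theta v\|^2\le1$ for unit $v$.

The shift at step $t$ costs KL divergence $\sum_sp_s\|r_{t,s}\|^2/(2\nu_t^2)\le2/\nu_t^2$. By the chain rule and data processing, the law $\mathbb Q'$ of $\theta'_{T+1}$ satisfies
$$\mathrm{KL}(\mathbb Q'\|\mathbb Q)\le\sum_t2/\nu_t^2=8\tau^2kH/\epsilon^2.\tag{7}$$

Let $e_t^2=\mathbb E\|\theta_t'-\theta_t\|^2$. The noise is conditionally centered and projection is nonexpansive, so
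$$e_{t+1}^2\le(a_te_t+\alpha_t\beta\delta\sqrt k)^2+\alpha_t^2\nu_t^2kH .$$
Induction gives
$$e_{T+1}\le\tau\beta\delta\sqrt k+\Big(kH\sum_t\alpha_t^2\Gamma_t^2\nu_t^2\Big)^{1/2}=\epsilon .$$
Thus the closed ball $F$ of radius $2\epsilon$ around $\theta_{T+1}$ has $\mathbb Q'(F)\ge3/4$.

Now use $\mathrm{KL}(\mathbb Q'\|\mathbb Q)\ge\mathbb Q'(F)\log(1/\mathbb Q(F))-\log2$. With (7), it gives
$$\log(1/\mathbb Q(F))\le1+11\tau^2kH/\epsilon^2.$$
Points of $\mathcal R$ at mutual distance greater than $4\epsilon$ have disjoint balls. The last inequality bounds their number, and a maximal such set is a $4\epsilon$-cover.

**(ii)** Compare the minibatch trajectory with the trajectory (3) driven by the same realized modules. The latter ends in $\mathcal R$. Each $r_t$ is chosen before its batch is drawn, so the minibatch error is conditionally centered. Its second moment is at most $4\mathbb E\|J_\theta\|_F^2/b_t\le4p/b_t$. The same recursion as above gives
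$$\mathbb E\operatorname{dist}(\hat\theta,\mathcal R)^2\le4p\sum_t(\alpha_t\Gamma_t)^2/b_t\le\eta\tau^2/p.$$
So with probability at least $1-\eta$, the output lies in the deterministic set
$$\mathcal U=\{\theta\in\Theta:\operatorname{dist}(\theta,\mathcal R)\le\tau/\sqrt p\}.$$

Changing the module changes $\Phi_{t,r}(\theta)$ by at most $4\alpha_t$. Hence $\mathcal R$ has diameter at most $4\tau$, and $\mathcal U$ has diameter at most $6\tau$. At scales $\epsilon\ge5\tau/\sqrt p$, part (i) bounds the entropy of $\mathcal U$. At smaller scales, use the volume bound $\log N(\mathcal U,\epsilon)\le p\log(C\tau/\epsilon)$. Together these yield
$$\int_0^{6\tau}\sqrt{\log N(\mathcal U,\epsilon)}\,d\epsilon\le C\tau k\log^{3/2}(2B\beta kp).$$

By Assumption C, the increments of $\hat L-L$ have sub-Gaussian norm at most $C\|\theta-\theta'\|/\sqrt n$. We apply Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6). For such a process, with probability at least $1-\eta$, the oscillation on $\mathcal U$ is at most
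$$\frac C{\sqrt n}\Big(\int_0^{6\tau}\sqrt{\log N(\mathcal U,\epsilon)}\,d\epsilon+\operatorname{diam}(\mathcal U)\sqrt{\log(2/\eta)}\Big).$$
Applying this to $\hat\theta$ and any $\theta\in\mathcal R$ proves (ii). ∎
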